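# Packets Versus Evenly Spaced Samples in Trajectory Prediction: A $\sqrt{\log p}$ Law for Nonresonant Unstable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that may take one noisy sample every $\tau$ steps on average can space its samples evenly, or group them into packets of $\eta$ consecutive outputs that determine the state. Data-driven self-triggered control uses the second protocol. For an unstable linear plant, the optimal worst-case prediction error grows exponentially in $\tau$ under both, and we compare the two exponents. Consider plants with at most $p$ outputs, no eigenvalue on the unit circle, and multiplicatively independent unstable eigenvalues. For every fixed $\eta\ge2$, we prove that the largest ratio of the even-spacing exponent to the packet exponent is of order $\sqrt{\ln p}$ as $p\to\infty$. The upper and lower leading constants agree up to a factor $1+O(\eta^{-2})$ and tend to $1/(2\sqrt\pi)$. Thus even spacing can be worse by an unbounded factor in the exponent, with no aliasing. For the same plants, no schedule improves the exponent by more than a factor $2+\ln p$. Without multiplicative independence, the ratio can grow at least as fast as $p^{1/3}$.

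## I. Introduction

Self-triggered control lets a sensor sleep while the controller acts on a predicted trajectory. Liu, Sun, Wang, Bullo and Chen [1] showed how to compute this prediction from offline data, using the Fundamental Lemma [2]. Their sensor wakes shortly before each triggering time and sends $\eta$ consecutive outputs, where $\eta$ is the observability index. Each packet determines the state up to noise, and the subsequent growth of the error limits the next sleep.

If energy is spent per sample, there is an obvious competitor: spread the same $\eta$ samples evenly over the interval. The longest blind period then shrinks by a factor of about $\eta$. *Can packets nevertheless predict better, and by how much?*

Earlier results favor even spacing. For full-state measurements, Antunes and Hespanha proved that it is optimal among periodic schedules with an integer average interval, in both the $h_2$ and the $h_\infty$ sense [3]. Under mild assumptions, event triggering cannot improve its $\ell_2$ gain while transmitting less [4]. For partial measurements, the classical obstruction to even spacing is aliasing [5], and Park and Sahai [6] used nonuniform sampling to remove its effect on intermittent Kalman filtering. Baranowski [7] recently bounded the number of samples needed for minimax reconstruction in a fixed window. To our knowledge, the loss of even spacing for multi-output unstable plants without aliasing has not been quantified.

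We quantify it in the slow-sampling limit. Let $R$ be the ratio of the even-spacing error exponent to the packet error exponent. Let $R^*(p,\eta)$ be its supremum over minimal unstable plants with at most $p$ outputs, observability index at most $\eta$, no eigenvalue on the unit circle, and multiplicatively independent unstable eigenvalues. Our contributions are the following.

- **c1)** For every fixed $\eta\ge2$,
$$
\max_{1\le j<\eta}\frac1\eta\sqrt{\frac{2j}{\pi\ln\big(1+\frac2{\eta-j}\big)}}
\le\liminf_{p\to\infty}\frac{R^*(p,\eta)}{\sqrt{\ln p}}
\le\limsup_{p\to\infty}\frac{R^*(p,\eta)}{\sqrt{\ln p}}
\le\frac{1+1/\eta}{2\sqrt\pi}.
$$
The plants giving the lower bound have distinct positive eigenvalues.
- **c2)** For the same class, no schedule with the same average sampling rate, self-triggered or not, improves the even-spacing exponent by more than a factor $2+\ln p$.
- **c3)** Multiplicative independence cannot be dropped. There are plants with $\eta=2$ and positive eigenvalues for which $R$ is at least a constant times $p^{1/3}$.

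*Notation:* We write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$ and $H_p=\sum_{k\le p}1/k$. The operator $\operatorname{col}$ stacks matrices, and $\sigma_{\min}$ is the smallest singular value. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend on the plant and on $\eta$, but not on $\tau$ or the schedule. The *rate* of a line $t\mapsto\xi-at$ is $a$.

## II. Preliminaries and Problem Formulation

### A. Networked system and sampling protocols

Consider
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t\in\mathbb R^p,\qquad \zeta_t=y_t+n_t, \tag{1}
$$
normalized so that $\|x_0\|\le1$ and $\|n_t\|\le1$. The controller knows its inputs and receives selected samples $\zeta_s$, each at some time after $s$.

**Assumption 1** (*Plant*). The pair $(A,B)$ is controllable and $\Theta=\operatorname{col}(C,CA,\dots,CA^{\eta-1})$ has full column rank. The matrix $A$ has no eigenvalue on the unit circle and $d\ge1$ eigenvalues outside it.

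List these eigenvalues with multiplicity as $\lambda_1,\dots,\lambda_d$, ordered so that $a_i=\ln|\lambda_i|$ satisfies $a_1\ge\dots\ge a_d>0$.

**Assumption 2** (*Nonresonance*). For every nonzero $k\in\mathbb Z^d$, $\prod_i\lambda_i^{k_i}\ne1$.

Assumption 2 excludes a null set of spectra and places no condition on $C$. It makes the $\lambda_i$ simple and rules out aliasing among them.

**Definition 1** (*Prediction gain*). The gain of a schedule is $G=\limsup_{t\to\infty}e(t)$, where
$$
e(t)=\sup\big\{\|A^tx\|:\ \|x\|\le1,\ \|CA^sx\|\le1\text{ for every sample }s\text{ delivered by time }t\big\}. \tag{2}
$$

**Remark 1.** If $x$ is admissible in (2), noise can make the initial states $x$ and $-x$ produce the same data. Hence no predictor has worst-case error below $e(t)$, and no controller guarantees $\|x_t\|<e(t)$. Conversely, every prediction $\hat x_t$ consistent with the data has error at most $2e(t)$. Feeding it to a stabilizing state feedback gives $\limsup_t\|x_t\|\lesssim G$. Exact and sufficiently exciting offline data, as assumed in [1], determine (1) up to similarity [2]. The exponents below therefore apply equally to data-driven and model-based prediction.

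In the protocol with packet length $b$, the samples $\zeta_{t_\ell-b},\dots,\zeta_{t_\ell-1}$ are delivered at $t_\ell=\ell b\tau$, $\ell\ge1$. Let $G_b(\tau)$ be its gain. Even spacing is $b=1$, and the packets of [1] are $b=\eta$. Both use one sample per $\tau$ steps.

Under Assumption 1,
$$
\lim_{\tau\to\infty}\tau^{-1}\ln G_\eta(\tau)=\eta a_1 .
$$
Indeed, full rank of $\Theta$ bounds the state in (2) at the start of the latest packet, which is at most $\eta\tau+\eta$ steps old. Conversely, a trajectory of the mode $\lambda_1$ that has small constant size at $t_\ell$ is admissible until $t_{\ell+1}-1$.

**Definition 2** (*Packet advantage*). Put
$$
\chi=\liminf_{\tau\to\infty}\tau^{-1}\ln G_1(\tau),\qquad R=\frac{\chi}{\eta a_1}.
$$
Let $R^*(p,\eta)$ be the supremum of $R$ over plants with at most $p$ outputs that satisfy Assumptions 1 and 2.

When the limit defining $\chi$ exists, even spacing needs asymptotically $R$ times as many samples as packets to meet a large prescribed gain.

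### B. Two results on matroids

**Lemma 1** (*Weight splitting* [8]). Let $I$ be a common independent set of two matroids on a finite set, and let it minimize a cost $\omega$ among such sets of size $|I|$. Then $\omega=\omega_1+\omega_2$, where, for $q=1,2$, the set $I$ minimizes $\omega_q$ among the independent sets of size $|I|$ of the $q$-th matroid.

**Lemma 2** (*Greedy bases* [9]). Choose a basis of a matroid greedily in order of decreasing weight. For every $q$, its $q$-th largest weight is at least the $q$-th largest weight of any other basis.

## III. Limits on the Advantage of Packets

Assumptions 1 and 2 hold throughout this section. We bound $\chi$ by an assignment problem, represent its dual by at most $p$ convex curves, and then bound the height of these curves.

### A. Assignments and convex chains

Let $c_i\ne0$ be the image under $C$ of an eigenvector for $\lambda_i$. Put $C_u=[c_1\cdots c_d]$ and $\Lambda=\operatorname{diag}(\lambda_i)$. For $S\subseteq[d]$, let $r(S)$ be the rank of $\{c_i:i\in S\}$. Independence and span of modes refer to these vectors. Restricting $\Theta$ to the eigenvectors in $S$ gives
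$$
|S|\le\eta\,r(S). \tag{3}
$$

An *assignment* of $S$ gives each $i\in S$ a slot $k(i)\in\{1,2,\dots\}$ so that the modes in each slot are independent. Its cost is $\sum_{i\in S}a_ik(i)$. Let $W(S)$ be the least cost, which is attained using only slots up to $|S|$. Define
$$
E=W([d])-\min_iW([d]\setminus\{i\}).
$$

**Lemma 3.** We have $\chi\le E$. If all $\lambda_i$ are real, then $\tau^{-1}\ln G_1(\tau)\to E$.

*Proof.* Let $O=\operatorname{col}(C_u\Lambda^{-k\tau})_{k\ge1}$, and let $O'$ consist of its first $d$ blocks. At time $t_\ell-1$ the delivered samples have ages $\tau,2\tau,\dots$. The stable component of a trajectory in (2) is bounded. For $\ell>d$, its unstable component at that time is therefore $\lesssim1/\sigma_{\min}(O')$. Backward propagation gives the same bound throughout $[t_{\ell-1},t_\ell)$.

Conversely, a real unstable state with modal coordinates $z$ and $\|Oz\|\le1$ is, for large $\ell$, the value at $t_\ell-1$ of an admissible trajectory. Thus
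$$
1/\sigma_{\min}(O)\lesssim G_1(\tau)\lesssim1/\sigma_{\min}(O').
$$
For either matrix, $1/\sigma_{\min}\asymp\Delta_{d-1}/\Delta_d$. Here $\Delta_q$ is the Euclidean norm of the vector of $q\times q$ minors, and $\Delta_0=1$.

Expand a minor with column set $S$ along the blocks. The result is a finite sum over assignments of $S$, with terms
$$
\gamma_k\Big(\prod_{i\in S}\lambda_i^{-k(i)}\Big)^{\tau}, \tag{4}
$$
where $\gamma_k$ is a signed product of minors of $C_u$. Each assignment occurs in boundedly many minors, with bounded coefficients. Moreover,
$$
\sum_ke^{-\tau\sum_ia_ik(i)}\le e^{-(\tau-1)W(S)}\sum_ke^{-\sum_ia_ik(i)}\lesssim e^{-\tau W(S)}.
$$
So the minors on $S$ have total norm $\lesssim e^{-\tau W(S)}$.

Now select rows of $O'$ for which an optimal assignment has $\gamma_k\ne0$. The numbers raised to the power $\tau$ in (4) are distinct, by Assumption 2. Inverting their Vandermonde matrix shows that this minor has modulus $\gtrsim e^{-\tau W(S)}$ for some $\tau$ in every interval of a fixed length. Taking $S=[d]$ proves $\chi\le E$.

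If the $\lambda_i$ are real, these numbers also have distinct moduli. The lower bound then holds for all large $\tau$ and every $S$, which gives the limit. ∎

**Remark 2.** Suppose that every set of at most $p$ modes is independent, as is always true for $p=1$. Any assignment of $d-1$ modes has room for the remaining one in a slot $k\le\lceil d/p\rceil\le\eta$. Hence $R\le1$. Packets can win only through dependencies among the $c_i$, such as those created when each sensor sees only some of the modes.

**Lemma 4.** There are lines $L_i(t)=\xi_i-a_it$ with $\max_i\xi_i\ge E$, and disjoint sets $I_1,I_2,\ldots\subseteq[d]$, with the following property. For all integers $k\ge1$ and all $u\ge0$, the set $\{i\in I_k:L_i(k)>u\}$ is a basis of $\{i:L_i(k)>u\}$.

*Proof.* Let $i_0$ attain the minimum in the definition of $E$. Take elements $(i,k)\in[d]^2$ of cost $ka_i$, and one extra element $(i_0,0)$ of cost $E$. In the first matroid, a set is independent if it contains at most one element per mode. In the second, the modes in each slot must be independent, and the extra element is unconstrained.

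An optimal assignment of $[d]\setminus\{i_0\}$, together with the extra element, is a cheapest common independent set $I$ of size $d$. Let $I_k$ be its modes in slot $k$, and let $e_i$ be its element for mode $i$. Apply Lemma 1 and put
$$
\theta=\max_{e\in I}\omega_2(e),\qquad\xi_i=\omega_1(e_i)+\theta .
$$
The element $e_i$ minimizes $\omega_1$ among the elements $e$ of mode $i$. Therefore $\xi_i-\omega(e)\le\theta-\omega_2(e)$, with equality for $e=e_i$. In particular, $\xi_{i_0}\ge E$.

Suppose that $e=(i,k)$ has $L_i(k)>u\ge0$, so that $\omega_2(e)<\theta-u$. In the second matroid, $e$ is spanned by $\{e'\in I:\omega_2(e')\le\omega_2(e)\}$. Otherwise it could replace a more expensive element of $I$. The modes of this spanning set in slot $k$ have height greater than $u$ at time $k$. This proves the property for $k\le d$.

Finally, some slot $k\le d$ is empty. No line is positive at that time or later, so we may take $I_k=\emptyset$ for $k>d$. ∎

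The next decomposition is of the kind used for $k$-sets and parametric matroids [11], [12].

**Lemma 5.** There are at most $p$ convex functions $f_\nu$, called *chains*, each made of finitely many pieces of the lines $L_i$, such that:

1. for all $t,u$, the number of chains with $f_\nu(t)>u$ is $r(\{i:L_i(t)>u\})$;
2. the pairs $(\nu,k)$ with integer $k\ge1$ and $f_\nu(k)>0$ can be given distinct modes, in such a way that the line of the mode given to $(\nu,k)$ supports $f_\nu$ at $k$.

*Proof.* Between crossing times, choose a basis greedily by decreasing $L_i(t)$, with a fixed order for identical lines. Consider the modes whose lines pass through a point $(t,u)$, modulo the span of the modes strictly above that point. Just before $t$, the greedy rule selects a basis of this quotient by decreasing rate. Just after $t$, it selects one by increasing rate.

Join the incoming lines to the outgoing lines in sorted order. By Lemma 2 no rate increases, so the resulting functions are convex. Property 1 holds because their values at each time are the weights of a greedy basis.

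If $t=k$ and $u>0$, the modes of $I_k$ through the point form a third basis of the same quotient. By Lemma 2, applied to the rates and to their negatives, its sorted rates lie between the incoming and outgoing rates. Matching in sorted order gives property 2, since the $I_k$ are disjoint. ∎

### B. The square-root bound

In this subsection, divide all rates and heights by $a_1$. The rates then lie in $(0,1]$, and Lemmas 3 and 4 give
$$
\eta R\le X:=\max_i\xi_i. \tag{5}
$$
Fix $\varepsilon\in(0,1/4)$. Constants in $O(\cdot)$ depend only on $\eta$ and $\varepsilon$.

Let $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. This is the Gaussian isoperimetric function [13], and it satisfies $\mathcal I\mathcal I''=-1$. For $0\le a\le1$, put
$$
J(a)=\frac{\mathcal I\big(\varepsilon+(\frac12-2\varepsilon)a\big)}{\frac12-2\varepsilon}.
$$
Then $J>0$, $J'>0$ and $JJ''=-1$ on $[0,1]$. Also, $J(1)\to\sqrt{2/\pi}$ as $\varepsilon\to0$.

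Give a line $\xi-at$ with $\xi>0$ the *size* $\sigma=\xi/J(a)$ and the *weight*
$$
F(\sigma)=e^{2\sigma^2/\kappa^2},\qquad\kappa=\frac{\eta+1}2+2\varepsilon .
$$

Let $f$ be a chain with $f(0)>0$, and let $t^*$ be its zero. Its *support path* consists of the pairs $(t,a)$ with $0\le t\le t^*$ and $-a\in\partial f(t)$, traversed with $t$ nondecreasing and $a$ nonincreasing. At the two ends we use the slope from inside the interval. Each point of this polygonal path represents a supporting line, with $\xi=f(t)+at$. Define
$$
V(f)=F_{\rm start}+F_{\rm end}+\int|dF|,
$$
where the integral is along the path. The next two lemmas bound the total weight of the modes from below and from above in terms of $V$.

**Lemma 6.** Choose one supporting line of $f$ at each integer $1\le k<t^*$. The total weight of these lines is at least $(\eta/2+\varepsilon)V(f)-O(1+X)$.

*Proof.* Along the path, put $w=t-\sigma J'(a)$ and $d\alpha=-da/J(a)\ge0$. From $d\xi=t\,da$ and $JJ''=-1$ we obtain
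$$
d\sigma=-w\,d\alpha,\qquad dt=dw+\sigma\,d\alpha+J'\,d\sigma .
$$
Integration by parts gives
$$
\int F\,dt=[Fw]_{\rm start}^{\rm end}+\int(F'w^2+\sigma F)\,d\alpha+\int FJ'\,d\sigma. \tag{6}
$$

Since $\sigma F=\kappa^2F'/4$, the middle integrand is at least $\kappa F'|w|$. The middle term is thus at least $\kappa\int|dF|$.

For the last term, use $J'(0)F\le\varepsilon F'+O(1)$, which holds for all $\sigma\ge0$. Both $\xi\in(0,X]$ and $1/J(a)$ are monotone along the path, so $\int|d\sigma|\le2X/J(0)$. The last term is therefore at least $-\varepsilon\int|dF|-O(X)$.

At the start, $-w\ge\sigma J'(1)$. At the end, $t=\xi/a$, and concavity of $J$ gives $w=\sigma(J-aJ')/a\ge\sigma J(0)$. Each end contributes at least a fixed positive multiple of $\sigma F$, hence at least $\kappa F-O(1)$. Altogether,
$$
\int F\,dt\ge(\kappa-\varepsilon)V(f)-O(1+X).
$$

Finally, let $Z$ be the number of chosen lines passed along the path, minus $t$, plus $1/2$. Then $|Z|\le1/2$. The total weight minus $\int F\,dt$ equals
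$$
\int F\,dZ=[FZ]_{\rm start}^{\rm end}-\int Z\,dF\ge-\tfrac12V(f).
$$
The claim follows because $\kappa-\varepsilon-\frac12=\frac\eta2+\varepsilon$. ∎

**Lemma 7.** With $\sigma_i=\xi_i/J(a_i)$,
$$
\sum_{i:\,\xi_i>0}F(\sigma_i)\le\eta p+\frac\eta2\sum_{\nu:\,f_\nu(0)>0}V(f_\nu).
$$

*Proof.* Fix $s>0$. Let $N_\nu(s)$ be the number of components of $\{\sigma>s\}$ on the support path of $f_\nu$. We first prove
$$
r(\{i:\sigma_i>s\})\le\sum_\nu N_\nu(s). \tag{7}
$$

Put $g(t)=\max_{0\le a\le1}(sJ(a)-at)$. This function is positive and convex. It is differentiable because the maximizer is unique. Its tangent of rate $a$ is $sJ(a)-at$, and it touches at $t=sJ'(a)>0$. Hence a line exceeds $g$ somewhere on $[0,\infty)$ exactly when its size exceeds $s$.

Let $U(t)$ be the span of the modes with $L_i(t)>g(t)$. The left side of (7) is the dimension of the sum of all $U(t)$, $t\ge0$. The space $U(t)$ changes at finitely many times, and it is contained in the spaces at all nearby times. So this dimension is at most
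$$
\dim U(0)+\sum_{t\ge0}\big(\dim U(t+)-\dim U(t)\big).
$$
By property 1 of Lemma 5, this expression is the total number of components of the sets $\{t\ge0:f_\nu(t)>g(t)\}$.

On such a component, every supporting line of $f_\nu$ has size greater than $s$. Between two components, $f_\nu-g$ has a nonpositive local minimum. There the slope of $g$ is a subgradient of $f_\nu$, and the corresponding supporting line has size at most $s$. Distinct components therefore lie in distinct components of $\{\sigma>s\}$. This proves (7).

For almost every $s$, the $2N_\nu(s)$ ends of the latter components are distinct. Each is an end of the path or a point where $\sigma=s$. Hence $\int_0^\infty F'(s)N_\nu(s)\,ds\le V(f_\nu)/2$. Finally,
$$
\sum_{\xi_i>0}F(\sigma_i)\le d+\int_0^\infty F'(s)\,|\{i:\sigma_i>s\}|\,ds .
$$
Apply (3), which also gives $d\le\eta p$, and then (7). ∎

**Theorem 1.** For every fixed $\eta$,
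$$
\limsup_{p\to\infty}\frac{R^*(p,\eta)}{\sqrt{\ln p}}\le\frac{1+1/\eta}{2\sqrt\pi}.
$$

*Proof.* Apply Lemma 6 to the supporting lines provided by Lemma 5. They belong to distinct modes with $\xi_i>0$. Comparison with Lemma 7 gives
$$
\varepsilon\sum_\nu V(f_\nu)=O\big(p(1+X)\big).
$$
Some chain starts at height $X$, and it has $V\ge F(X/J(1))$. Consequently
$$
\frac{2X^2}{\kappa^2J(1)^2}\le\ln p+\ln(1+X)+O(1).
$$
Thus $X\le(1+o(1))\,\kappa J(1)\sqrt{(\ln p)/2}$, uniformly over the plants. Use (5) and let $\varepsilon\to0$. ∎

### C. Arbitrary schedules

The chains also limit what any other schedule can gain. The second half of the next proof is the volume argument familiar from data-rate theorems [14].

**Theorem 2.** Let Assumptions 1 and 2 hold. Every schedule with sampling times $s_1<s_2<\cdots$ and $\liminf_\ell s_\ell/\ell\ge\tau$ has
$$
1+G\gtrsim\exp\Big(\frac{\tau\chi}{1+H_p}\Big).
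$$

*Proof.* Put $a(S)=\sum_{i\in S}a_i$ and $\mu=\max_{S\ne\emptyset}a(S)/r(S)\ge a_1$. We first show that $\chi\le(1+H_p)\mu$.

List the numbers $f_\nu(1)_+$ as $h_1\ge h_2\ge\cdots$, padded with zeros up to $h_{p+1}=0$. Fix $s\ge0$. If $f_\nu(k)>s$, the mode given to $(\nu,k)$ has $L_i(1)>s$ and rate at least $f_\nu(k)-f_\nu(k+1)$. Summing these rates and using Lemma 5 gives
$$
\sum_\nu(h_\nu-s)_+\le a(\{i:L_i(1)>s\})\le\mu\,|\{\nu:h_\nu>s\}| .
$$
Let $\bar h_q$ be the mean of $h_1,\dots,h_q$. Taking $s=h_{q+1}$ gives $\bar h_q-h_{q+1}\le\mu$. Hence $\bar h_q-\bar h_{q+1}\le\mu/(q+1)$ and $\bar h_p\le\mu$. It follows that $h_1\le\mu H_p$, and so
$$
\chi\le\max_i\xi_i\le a_1+h_1\le(1+H_p)\mu .
$$

Now assume $G<\infty$. Let $S$ attain $\mu$, and let $\Lambda_S,C_S$ be the corresponding submatrices. Define
$$
P_\ell=(\Lambda_S^{-s_\ell})^*\Lambda_S^{-s_\ell}+\sum_{k<\ell}(C_S\Lambda_S^{s_k-s_\ell})^*C_S\Lambda_S^{s_k-s_\ell}.
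$$
Suppose $z^*P_\ell z\le1$, and consider the trajectory with modal value $z$ at time $s_\ell$. Its real and imaginary parts are admissible in (2) at that time, up to a constant factor. Hence $\|P_\ell^{-1}\|\lesssim(1+G)^2$ for large $\ell$.

Passing from $P_\ell$ to $P_{\ell+1}$ adds a matrix of rank $r(S)$ and applies a congruence by $\Lambda_S^{s_\ell-s_{\ell+1}}$. For large $\ell$ and a plant-dependent constant $\gamma$, this gives
$$
\ln\det P_{\ell+1}\le\ln\det P_\ell+2r(S)\ln\big(\gamma(1+G)\big)-2a(S)(s_{\ell+1}-s_\ell).
$$
The left side is bounded below. Summing over $\ell$ yields $\ln(\gamma(1+G))\ge\mu\tau$. ∎

Theorem 2 also covers self-triggered laws that respect the sampling budget on every run. Apply it to the schedule generated when $x_0=0$ and $n\equiv0$. Noise can make every trajectory in (2) produce the data of this run.

## IV. Plants That Favor Packets

We now construct plants that nearly attain Theorem 1. Each sensor will contribute one chain, and the modes will be copies of lines from a triangular array.

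Fix $1\le j<\eta$. For $m,n\ge1$, put $L_{m,0}=0$ and $L_{0,n}(t)=j+1-2t$. Define $L_{m,n}$ recursively as the line satisfying
$$
\begin{aligned}
L_{m,n}(m-n)&=L_{m-1,n}(m-n),\\
L_{m,n}(m-n+j+1)&=L_{m,n-1}(m-n+j+1).
\end{aligned} \tag{8}
$$
Let $a_{m,n}$ be its rate.

**Lemma 8.** For $m,n\ge1$, we have $a_{m,n-1}<a_{m,n}<a_{m-1,n}$ and $a_{m,m}=1$. In particular, $0<a_{m,n}\le1$ when $m\ge n\ge1$.

*Proof.* We use induction on $m+n$. By (8), it suffices to show that $L_{m-1,n}-L_{m,n-1}$ is positive at $m-n$ and negative at $m-n+j+1$. This is immediate for $m=n=1$.

For $m,n\ge2$, write the difference as
$$
(L_{m-1,n}-L_{m-1,n-1})+(L_{m-1,n-1}-L_{m,n-1}).
$$
Both terms are strictly decreasing by induction. They vanish at $m-n+j$ and $m-n+1$, respectively, and both points lie strictly inside the interval.

If $n=1<m$, the whole difference is strictly decreasing and vanishes at $m-n+j$. If $m=1<n$, it is strictly decreasing and vanishes at $m-n+1$. The inequalities follow.

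The lines $t\mapsto L_{n,m}(j+1-t)+j+1-2t$ satisfy the same boundary conditions and recursion as $L_{m,n}$. Hence $a_{m,n}+a_{n,m}=2$. ∎

**Lemma 9.** As $K\to\infty$, $L_{K,K}(0)\ge(2-o(1))\sqrt{jK/\pi}$.

*Proof.* We use a persistent random walk, as in [15]. Start at $(m,n,t)=(K,K,\bar t)$, where $\bar t=(j+1)/2$. Move to
$$
(m-1,\ n,\ m-n)\qquad\text{or}\qquad(m,\ n-1,\ m-n+j+1),
$$
with the probabilities that preserve the mean of $t$. Take $2K-1$ steps, allowing negative indices.

After the first step, $t$ is always at distance $1$ from one target and $j$ from the other. It is thus a martingale with bounded increments and conditional variance $j$. Put $M=\bar t-t_{\rm end}$. By the martingale central limit theorem [16], $M/\sqrt{2jK}$ converges in law to a standard normal variable. Its second moments are bounded, so $\mathbb E|M|\sim2\sqrt{jK/\pi}$.

By (8), $L_{m,n}(t)$ is a martingale until one index reaches zero. Let $\Omega$ be the event that $m$ does so first. Optional stopping, applied to this martingale and then to $t$, gives
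$$
L_{K,K}(\bar t)=2\,\mathbb E[M\mathbf 1_\Omega].
$$
At the end we have $m+n=1$, so $\Omega=\{m-n<0\}$. We also have $|M+m-n|\le j/2$. Therefore $M\mathbf 1_\Omega\ge M_+-j/2$. Since $\mathbb EM=0$,
$$
L_{K,K}(0)\ge L_{K,K}(\bar t)\ge\mathbb E|M|-j .\qquad∎
$$

**Theorem 3.** For all fixed integers $1\le j<\eta$,
$$
\liminf_{p\to\infty}\frac{R^*(p,\eta)}{\sqrt{\ln p}}\ge\frac1\eta\sqrt{\frac{2j}{\pi\ln\big(1+\frac2{\eta-j}\big)}} .
$$
The bound holds already for plants in which $A$ is diagonal with distinct entries greater than one.

*Proof.* *Part a: Sensors and modes.* Put $h=\eta-j$ and $\beta=1+2/h$. A *type* is a pair $(m,n)$ with $1\le n\le m\le K$. Create
$$
N_{m,n}=\big\lceil(2K/h)\,\beta^{2K-m-n}\big\rceil
$$
scalar sensors of type $(m,n)$. Their total number $p_K$ satisfies
$$
\ln p_K\le2K\ln\beta+O(\ln K). \tag{9}
$$

A sensor of type $(m,n)$ *sees* every mode whose type occurs in the list
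$$
(n,n),\ (n+1,n),\ \dots,\ (m,n),\ (m,n-1),\ \dots,\ (m,1).
$$
Append $L_{m,0}=0$ to the corresponding lines. Their rates strictly decrease, by Lemma 8. By (8), consecutive lines meet at the increasing times
$$
1,\dots,m-n,\qquad m-n+j+1,\dots,m+j .
$$
Their upper envelope $f_{m,n}\ge0$ therefore follows them in order and vanishes from $m+j$ on. At an integer $1\le k<m+j$, the envelope is attained by the type
$$
\begin{cases}
(n+k-1,\ n),&k\le m-n,\\
(m,\ n),&m-n<k\le m-n+j,\\
(m,\ m+j-k),&k>m-n+j.
\end{cases}
$$
For each sensor and each such $k$, create one mode of this type. Add one further mode $*$ of type $(K,K)$.

Let $A$ be diagonal with one entry $\lambda_i$ per mode, and take $B=I$ and $D=0$. Let an entry of $C$ be nonzero exactly when the sensor sees the mode. Choose these entries and the $\lambda_i>1$ to be algebraically independent real numbers, with $\ln\lambda_i$ arbitrarily close to the rate of the type of $i$. Then Assumption 2 holds. Moreover, a set of modes is independent exactly when it can be matched to distinct sensors that see its members.

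*Part b: Observability.* The number of modes of type $(m,n)$ is at most
$$
jN_{m,n}+\sum_{m<m'\le K}N_{m',n}+\sum_{n<n'\le m}N_{m,n'}+1 .
$$
Each of the two sums is at most
$$
\frac{2K}h\cdot\frac{\beta^{2K-m-n}-1}{\beta-1}+K-1=K\beta^{2K-m-n}-1 .
$$
The total is therefore at most $\eta N_{m,n}$. So we can distribute the modes among sensors of their own type, with at most $\eta$ modes per sensor.

This gives each mode its own row of $\Theta$, indexed by a sensor and a power of $A$. The minor on these rows is a polynomial in the parameters. It has a nonzero Leibniz term, and distinct nonzero terms are distinct monomials. By algebraic independence the minor does not vanish, so Assumption 1 holds.

*Part c: The exponent.* First evaluate $W$ at the exact rates of the types. Let $L_i(t)=\xi_i-a_it$ be the line of mode $i$, and let $f_\nu$ be the envelope of sensor $\nu$. An assignment of all modes matches them to distinct pairs $(\nu,k)$, and
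$$
ka_i=\xi_i-L_i(k)\ge\xi_i-f_\nu(k).
$$
Since the envelopes are nonnegative,
$$
W([d])\ge\sum_i\xi_i-\sum_\nu\sum_{k\ge1}f_\nu(k).
$$
On the other hand, assign each mode except $*$ to the pair that created it. This gives
$$
W([d]\setminus\{*\})\le\sum_{i\ne*}\xi_i-\sum_\nu\sum_{k\ge1}f_\nu(k).
$$
Hence $E\ge\xi_*=L_{K,K}(0)$, while the largest rate is $1$.

The quantity $E$ is continuous in the rates, so Lemma 3 gives $R^*(p_K,\eta)\ge L_{K,K}(0)/\eta$. By (9), we may take $K=(1-o(1))\ln p/(2\ln\beta)$ with $p_K\le p$. Lemma 9 completes the proof. ∎

For $j=\lfloor(\eta+1)/2\rfloor$, we have $j(h+1)=\lfloor(\eta+1)^2/4\rfloor$ and $\ln\beta=2\operatorname{artanh}\frac1{h+1}$. The constants in Theorems 1 and 3 thus have ratio $1+O(\eta^{-2})$.

The next result shows that excluding aliasing alone would not suffice for Theorem 1.

**Theorem 4.** For every integer $T\ge1$, there is a plant that satisfies Assumption 1 with $\eta=2$, has positive eigenvalues and at most $2T^3$ outputs, and has $R\ge T/4$.

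*Proof.* Put $g(k)=2(T+1-k)^2$. Let $\mathcal P$ be the set of integer points $(k,u)$ with $1\le k\le T$ and $1\le u\le g(k)$. Then $|\mathcal P|\le2T^3$. Call $g(k)-u$ the *depth* of a point.

Attach two modes to each $(k,u)\in\mathcal P$. Their lines pass through that point with rates $4(T+1-k)$ and $4(T+1-k)+1$. At time $k+q$, the depth along these lines has increased by $2q^2$ and $2q^2+q$, respectively. Both amounts are positive for integers $q\ne0$. Hence the lines are negative from $T+1$ on. Every other positive point on them at an integer time at least $1$ is a deeper point of $\mathcal P$.

Let $A$ be diagonal, with entry $2^a$ for a mode of rate $a$, and take $B=I$ and $D=0$. For $P\in\mathcal P$, let $\mathbf 1_P$ be the indicator vector of the modes whose lines pass through $P$. Ordering the points by depth shows that these vectors are independent. Choose $C$ with $|\mathcal P|$ rows and with their span as its kernel.

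Suppose $Cv=CAv=0$ with $v\ne0$. Write $v=\sum\alpha_P\mathbf 1_P$ and $Av=\sum\alpha'_P\mathbf 1_P$. Take a deepest $P$ with $(\alpha_P,\alpha'_P)\ne0$. The two modes attached to $P$ give $\lambda\alpha_P=\alpha'_P$ for two different values of $\lambda$, a contradiction. Thus Assumption 1 holds with $\eta=2$.

Finally, let $z_i=2^{\tau L_i(0)}$, where $L_i$ is the line of mode $i$. For every $k\ge1$, the vector $A^{-k\tau}z$ is a combination of the $\mathbf 1_P$ plus a vector with entries in $[0,1]$. Its output is therefore bounded uniformly in $k$ and $\tau$. The steeper line through $(1,2T^2)$ gives $G_1(\tau)\gtrsim2^{\tau(2T^2+4T+1)}$. Since $a_1=(4T+1)\ln2$, we obtain $R\ge T/4$. ∎

**Remark 3** (*Novelty*). The analysis in [1] bounds the error after one packet and does not compare protocols. The results of [3], [4] concern full-state samples, for which $\eta=1$. The benefit of irregular sampling in [6] comes from eigenvalues whose ratios are roots of unity, and the plants of Theorem 3 have none. Relating the growth of determinants to independent assignments is a standard technique [10], and convex chains appear in [11], [12]. The new steps are the height bound in Lemmas 6 and 7 and the construction based on (8).

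## V. Numerical Examples

### A. A plant with three outputs

Take $\eta=2$, $j=1$ and $K=2$ in Section IV. One sensor of each of the three types already suffices in Part b, because each type then has two modes. Since $L_{2,2}(0)=5/2$, we get $R^*(3,2)\ge5/4$.

A related plant with integer entries can be checked by hand, without Assumption 2. Let $B=I$, $D=0$ and
$$
A=\operatorname{diag}(2^8,2^7,2^6,2^5,2^3,2^2),\qquad
C=\begin{bmatrix}1&1&0&0&0&1\\0&0&1&1&0&0\\0&0&0&1&1&1\end{bmatrix}.
$$
Two consecutive samples of the second output determine states 3 and 4. The third output then determines states 5 and 6, and the first determines states 1 and 2. So $\eta=2$ and $G_2(\tau)\asymp2^{16\tau}$.

Put $q=2^\tau$ and
$$
z_1=\frac{q^9-q^4}{q^8-q^7},\quad z_2=-q^2-z_1,\quad z_4=1-\frac1q,\quad z_3=-\frac{z_4}q,\quad z_6=-z_5=q^2 .
$$
Then $CA^\tau z=0$, and $CA^{-k\tau}z$ is bounded uniformly in $k\ge0$ and $\tau$. The first entry of $A^{2\tau}z$ is at least $q^{17}$. Hence $G_1(\tau)\gtrsim2^{17\tau}$, and even spacing is exponentially worse at the same sampling rate.

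### B. Leading constants

The table evaluates the asymptotic bounds on $R^*(p,\eta)/\sqrt{\ln p}$ to three decimals.

| $\eta$ | 2 | 3 | 5 | 9 | $\to\infty$ |
|---|---|---|---|---|---|
| Lower bound (Theorem 3) | 0.381 | 0.359 | 0.332 | 0.311 | 0.282 |
| Upper bound (Theorem 1) | 0.423 | 0.376 | 0.339 | 0.313 | 0.282 |

## VI. Conclusions

We compared the packet protocol of data-driven self-triggered control with even spacing at the same sampling rate, in the slow-sampling limit. For nonresonant unstable plants without unit-circle eigenvalues and fixed $\eta\ge2$, the largest advantage of packets in the error exponent is of order $\sqrt{\ln p}$. Its leading constant is determined up to a factor $1+O(\eta^{-2})$. Resonant spectra allow an advantage that is polynomial in $p$.

Two questions remain open. The first is the exact constant for each fixed $\eta$. The second is the largest advantage of an arbitrary schedule on nonresonant plants, which Theorems 2 and 3 place between the orders $\sqrt{\ln p}$ and $\ln p$.
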